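# Model Selection for Every Measure of Complexity in Stochastic Linear Bandits with Round Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection for stochastic linear bandits on the unit ball of $\mathbb R^d$ and, more generally, on convex bodies with curvature bounded above and below. Earlier algorithms adapt to particular measures of complexity, such as the norm or the sparsity of the parameter. We show that on these action sets one can adapt to *every* measure of complexity, at the cost of a constant factor and an additive $O(\sqrt{dT})$.

First, any fixed number of black-box algorithms, with no regret bounds supplied, can be combined so as to match the best of them on each instance. Existing methods square the regret coefficient of the best algorithm. Second, for any nested family of parameter sets, even a continuum, one algorithm matches the minimax regret of every member. Third, on the ball we give a formula for the local minimax regret at every parameter, and a polynomial-time algorithm that attains it everywhere. None of these bounds has a logarithmic factor in $d$ or $T$. The term $\sqrt{dT}$ is optimal, and without curvature the additive cost can be nearly $d\sqrt T$. The main tool is an *audit*, by which the learner estimates its own regret without learning where the optimum is.

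## 1 Introduction

A model selection algorithm should have the regret of the smallest hypothesis class containing the truth, without being told which class that is. Ghosh, Sankararaman and Ramchandran [GSR20] pursued this goal for linear bandits by repeatedly estimating the complexity of the unknown parameter $\theta$. On the unit ball they obtained regret $\widetilde O(d^2/\gamma^{4.65}+d^*\sqrt T)$, where $\theta$ has $d^*$ non-zero coordinates and the smallest has modulus $\gamma$. They credited this to the fine exploration that a continuum of arms allows, and they asked for guarantees that are uniform in $\theta$.

We ask how much a continuum of arms can give. Sparsity is only one possible structure. The parameter might instead be a low-rank matrix, lie near a known manifold, or be easy for a heuristic that nobody has analysed. The general tools for such cases are corralling and regret balancing. If the best available algorithm has regret $c_*\sqrt T$ with $c_*$ unknown, they give about $(c_0+c_*^2/c_0)\sqrt T$ for a tuning parameter $c_0$. For general bandit problems this squaring is unavoidable [PPA+20, MZ21, ZN22].

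We show that it disappears on curved action sets. There the suboptimality of an action is governed by one number, the length of the component of $\theta$ tangent to the boundary. Estimating this length is cheaper by a factor $d$ than estimating the component itself. The learner can therefore afford to track its current regret, and it can spend that much again on trying alternatives. It never has to estimate the complexity of $\theta$.

### 1.1 Our Contributions

**1. Combining algorithms without squaring.** Given $M$ algorithms with regrets $R^m_t(\theta)$, we obtain, for all $\theta$ and $T$,
$$R_T(\theta)\le C\Big(M\min_m R^m_{\lfloor T/M\rfloor}(\theta)+\sqrt{(d+M\log 2M)\,T}\Big).$$
Countably many algorithms can be combined with weights (Theorem 1).

**2. Adapting to any nested family.** For any chain of parameter sets, one algorithm has regret $O(R_T^*(\Theta)+\sqrt{dT})$ on each member $\Theta$, where $R^*_T$ is the minimax regret. The constant does not depend on the chain (Theorem 2 and Corollary 1).

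**3. The complexity of each instance.** On the ball we determine, within a constant factor and $O(\sqrt{dT})$, the regret of an oracle that roughly knows the sizes of the coordinates of $\theta$ but not their positions. One efficient algorithm matches this oracle at every $\theta$ (Theorem 3). The formula contains the norm, the sparsity and $\gamma$ as special features.

**4. Lower bounds.** The term $\sqrt{dT}$ cannot be reduced on the ball. On a pyramid over a cube it must be replaced by almost $d\sqrt T$, the regret of ignoring all structure (Theorem 4).

**Motivating Example.** A platform steers its recommendations by choosing a direction in an embedding space. It has a learner for users with few interests, a learner for users with low-rank preferences, and a pretrained policy with no guarantee. By Theorem 1 it can serve each user nearly as well as the learner best suited to that user, without knowing why that learner works.

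## 2 Related Work

Black-box combination began with Corral [ALNS17]. Stochastic versions and regret balancing appear in [PPA+20, PDGB20, DGP24]. When $c_*$ is unknown, their bounds are quadratic in $c_*$. Our use of an averaged action to summarize a run comes from [Had19], and the weighting of algorithms follows universal search [Lev73].

It is known that access to the optimal value permits adaptation [LC18, FKL20]. Foster, Krishnamurthy and Luo [FKL19] built a model selection method on the fact that a loss can be estimated faster than a model can be learned. On the ball, the optimal value $\|\theta\|$ can be estimated to accuracy $\epsilon$ from $O(d/\epsilon^2)$ samples; see [OVE26], which attributes this bound to Maiti et al. Paying for those samples directly costs $d/\epsilon^2+\epsilon T\gtrsim d^{1/3}T^{2/3}$. Our audit rests on the same phenomenon, but it measures only the tangent component and stays close to the current action.

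The rate $d\sqrt T$ on the ball, and the use of curvature to attain it, are due to [RT10]. For known sparsity, [APS12] gives $\widetilde O(\sqrt{d^*dT})$. For unknown sparsity, the best uniform bounds we know in the literature are $\widetilde O((d^*)^2\sqrt T+d^*\sqrt{dT})$ on the sphere [DWD23] and $\widetilde O(d^*\sqrt{dT})$ in general [JJC24]. Our screening step is a form of sequential thresholding [HCN11, MN14]. Our lower bounds use Assouad's method, symmetry as in [Cas14], and moment matching [LNS99, CL11].

## 3 The Regret of a Black Box as a Measure of Complexity

### 3.1 Problem Formulation

Let $d\ge2$. Write $\mathbb B(x,\varrho)$ for a closed Euclidean ball and $\mathbb B=\mathbb B(0,1)$. A convex body $\mathcal X$ is **$\kappa$-round** if $\kappa^{-1}\mathbb B\subseteq\mathcal X\subseteq\mathbb B$ and every boundary point $z$ has a unit normal $u$ with
$$\mathbb B(z-u/\kappa,\,1/\kappa)\subseteq\mathcal X\subseteq\mathbb B(z-\kappa u,\,\kappa).\tag{1}$$
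The ball is $1$-round, and so is any centered ellipsoid after a linear change of variables.

The parameter $\theta\in\mathbb B$ is unknown. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $y_t=\langle x_t,\theta\rangle+\eta_t$. The $\eta_t$ are i.i.d., centered and $1$-sub-Gaussian. Put
$$v^*=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \Delta(x)=v^*-\langle x,\theta\rangle\in[0,2\|\theta\|].$$
The *realized regret* is $\sum_{t\le T}\Delta(x_t)$, and $R_T(\theta)$ is its expectation. The minimax regret is $R_T^*(\Theta)=\inf\sup_{\theta\in\Theta}R_T(\theta)$. In lower bounds and in statements about $R_T^*$, the noise is standard Gaussian.

Constants $C,c$ depend only on $\kappa$, so they are universal on the ball. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

### 3.2 The Audit

> **Audit$(z,n)$**, for a boundary point $z$ with normal $u$. Put $\varepsilon=\sqrt{d/n}$.
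>
> 1. Play $z$ for $n$ rounds and let $\hat\mu$ be the mean reward. Put $A=|\hat\mu|+\varepsilon$ and $h=\sqrt{\varepsilon/A}$.
> 2. Draw one uniform unit vector $\xi\perp u$. Play each of $z_\pm=z+\kappa^{-1}\big((\sqrt{1-h^2}-1)u\pm h\xi\big)$ for $n$ rounds, and let $\bar y_\pm$ be the mean rewards.
> 3. Put $\hat g=\kappa\sqrt{d-1}\,|\bar y_+-\bar y_-|/(2h)$. Return $\hat\mu$ and $\hat\Delta=2^{19}\kappa^2\big(\hat\mu_-+\hat g^2/(\hat g+A)\big)$.

The points $z_\pm$ lie on the inner ball in (1), so they are valid actions.

**Lemma 1.** *Let $\Delta=\Delta(z)$. The expected regret of Audit$(z,n)$ is at most $Cn(\Delta+\varepsilon)$, and*
$$\mathbb E\hat\Delta\le C(\Delta+\varepsilon),\qquad \mathbb E(\Delta-\hat\Delta)_+\le\Delta/8+C\varepsilon.$$

### 3.3 The Combining Algorithm

> **Algorithm 1.** Input: algorithms $\mathsf A_1,\mathsf A_2,\dots$ and weights $w_k>0$ with $\sum_kw_k\le1$. Let the first *incumbent* $z_0$ be any boundary point. In epoch $j=0,1,\dots$, put $n=2^j$ and $n_k=\lfloor w_kn\rfloor$.
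>
> 1. **Audit.** Obtain $\hat\mu$ and $\hat\Delta_j$ from Audit$(z_j,n)$.
> 2. **Trials.** Resume each $\mathsf A_k$ with $n_k\ge1$ for $n_k$ rounds. Suspend it as soon as the sum of $\hat\mu-y_t$ over this trial exceeds $n_k\hat\Delta_j$. If that never happens, it *nominates* a random boundary point whose mean is its average action in the trial.
> 3. **Playoff.** Play $z_j$ for $n$ rounds and score it by its mean reward. Play the nominee of $\mathsf A_k$ for $n_k$ rounds and score it by its mean reward minus $p_k=2\sqrt{\log(2/w_k)/n_k}$. The point with the highest score becomes $z_{j+1}$.

A nominee can be drawn from the two ends of any chord through the average action. Each $\mathsf A_k$ sees only the rewards from its own trials.

### 3.4 Regret Guarantee of Algorithm 1

**Theorem 1.** *Let $\mathcal X$ be $\kappa$-round. Let $R_t^m(\theta)$ be the regret of $\mathsf A_m$ when run alone, and put $W=\sum_k\sqrt{w_k}$. For every $\theta\in\mathbb B$, every $T$ and every $m$,*
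$$R_T(\theta)\le C\left(\frac{R^m_{\lfloor w_mT\rfloor}(\theta)}{w_m}+\sqrt{dT}+\Big(W+\sqrt{\frac{\log(2/w_m)}{w_m}}\Big)\sqrt T\right).$$

**Remark 1.** Take $M$ equal weights and suppose that some algorithm has regret at most $c_*\sqrt t$ at $\theta$, for all $t$. The bound is then $C(c_*\sqrt M+\sqrt{d+M\log 2M})\sqrt T$. For fixed $M$ it has the oracle's order throughout $\sqrt d\le c_*\le d$. Every tuning of $c_0+c_*^2/c_0$ loses a power of $d$ somewhere in this range.

**Remark 2 (A universal algorithm).** Take any countable list of algorithms and $w_m=1/(2m^3)$. Then $R_T(\theta)\le C_m(R^m_T(\theta)+\sqrt{dT})$ for all $m$, with $C_m$ independent of $\theta$, $d$ and $T$. So above the level $\sqrt{dT}$, every rate attained by a listed algorithm is attained by one and the same algorithm.

## 4 Arbitrary Measures of Complexity

Theorem 1 pays for the number of algorithms. When the algorithms are ordered by a complexity bound, this cost can be removed.

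### 4.1 The Doubling Algorithm

> **Algorithm 2.** Input: $T$ and a family of algorithms $(\mathsf A_B)_{B>0}$. In stage $k=0,1,\dots$, put $B_k=2^k\sqrt{dT}$. Run a fresh copy of Algorithm 1 with the single algorithm $\mathsf A_{B_k}$ and weight $1$. Move to the next stage immediately after the first audit $j$ at which $\sum_{i\le j}2^i\hat\Delta_i>C_0B_k$.

Here $C_0$ is a constant fixed in the proof.

### 4.2 Main Result

**Theorem 2.** *Let $\mathcal X$ be $\kappa$-round and let $\mathfrak c:\mathbb B\to[0,\infty]$ be any function. Suppose that whenever $\mathfrak c(\theta)\le B$, the realized regret of $\mathsf A_B$ over $T$ rounds is at most $B$ with probability at least $3/4$. Then Algorithm 2 satisfies*
$$R_T(\theta)\le C\big(\mathfrak c(\theta)+\sqrt{dT}\big)\qquad\text{for all }\theta\in\mathbb B.$$

**Corollary 1.** *Let $\mathcal X$ be $\kappa$-round and let $\mathcal F$ be any family of subsets of $\mathbb B$ that is totally ordered by inclusion. For each $T$, one algorithm satisfies*
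$$\sup_{\theta\in\Theta}R_T(\theta)\le C\big(R_T^*(\Theta)+\sqrt{dT}\big)\qquad\text{for all }\Theta\in\mathcal F.$$

**Discussion.** The benchmark is the true minimax regret of each class on the given action set, whether or not a formula for it is known. The classes need not be linear, convex or separated from each other.

## 5 The Coordinate Profile as a Measure of Complexity

### 5.1 Problem Setup

In this section $\mathcal X=\mathbb B$. For $r=\|\theta\|>0$, define $\Psi(\theta)=\Psi_{\rm est}+\Psi_{\rm search}$ by
$$\Psi_{\rm est}=\sum_{i=1}^d\min\Big\{\sqrt T,\ \frac{T\theta_i^2}{r}\Big\},\qquad \Psi_{\rm search}=\min_{q\ge0}\Big\{rdq+\frac Tr\sum_{i=1}^d\theta_i^2e^{-q\theta_i^2}\Big\},$$
and put $\Psi(0)=0$. The first term charges each coordinate for being estimated or ignored, whichever is cheaper. The second is the cost of sampling every coordinate about $q$ times, plus the loss from the coordinates that this search misses.

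Let $\mathcal H(\theta)$ consist of the vectors of norm at least $r/2$ that arise from $\theta$ as follows. Multiply each coordinate by $0$ or by a number of modulus in $[1/2,1]$, and then permute the coordinates.

### 5.2 The Screening Algorithm

> **Algorithm 3.** Input: $T$ and $B$.
>
> 1. Play one uniformly random unit vector until the sum of its rewards has modulus at least $8\sqrt T$. If this takes $N$ rounds, put $\hat r=\sqrt{dT}/N$, $\ n_0=\lceil 8C_2B/(\hat rd)\rceil$ and $n_1=\lceil\sqrt T/\hat r\rceil$.
> 2. For each $i$, go through $n=n_0,2n_0,4n_0,\dots$ while $n\le n_1$. Play $e_i$ for $n$ fresh rounds. If the mean reward has modulus below $3/\sqrt n$, drop $i$ and set $\hat\theta_i=0$. If $i$ is never dropped, let $\hat\theta_i$ be the mean reward of $n_1$ further plays of $e_i$.
> 3. Play $\hat\theta/\|\hat\theta\|$ from then on (any action if $\hat\theta=0$).

Here $C_2$ is a universal constant fixed in the proof.

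### 5.3 Main Result

**Theorem 3.** *Algorithm 2, applied to Algorithm 3 with its input $B$ rescaled by a universal constant, satisfies for every $\theta\in\mathbb B$*
$$R_T(\theta)\le C\big(\Psi(\theta)+\sqrt{dT}\big).$$
*Moreover, with universal constants,*
$$R_T^*(\mathcal H(\theta))+\sqrt{dT}\ \asymp\ \Psi(\theta)+\sqrt{dT}.$$

**Corollary 2.** *If $\theta$ has $d^*\ge1$ non-zero coordinates, the smallest of modulus $\gamma$, then this algorithm has*
$$R_T(\theta)\le C\min\Big\{\sqrt{d^*dT},\ \ (d^*+\sqrt d)\sqrt T+\frac{\|\theta\|\,d\log d^*}{\gamma^2}\Big\}.$$

**Discussion.** The algorithm takes only $d$ and $T$ as input. For $d^*\ge\sqrt d$, the second bound improves both terms of [GSR20]. For smaller $d^*$, fixed $\gamma$ and large $T$, their bound is smaller than ours. Theorem 4(a) shows the cost of such a gain: regret far below $\sqrt{dT}$ at one sparse vector forces regret far above it at another.

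Theorem 3 also gives the minimax regret of any class closed under permuting, flipping and shrinking coordinates. It is $\sup\Psi$ over the class, up to a constant factor and $O(\sqrt{dT})$.

The norm is not a monotone measure of difficulty here. For $d^*$ equal coordinates, $\Psi_{\rm search}$ is $\min\{rT,\,dd^*/r\}$ up to a logarithm, so it first rises and then falls with $r$.

## 6 Lower Bounds

**Theorem 4.**

*(a) Let $\mathcal X=\mathbb B$ and $d\le B\le d\sqrt T/128$. If an algorithm has $R_T(e_1/2)\le B$, then $R_T(\theta)\ge dT/(4000B)$ for some $2$-sparse $\theta\in\mathbb B$.*

*(b) Let $\mathcal X=\{(1-s,\ sz/\sqrt d):s\in[0,1],\ z\in[-1,1]^d\}\subset\mathbb R^{d+1}$. Let $\Theta_0$ be the set of $\theta$ in the unit ball for which the apex $(1,0)$ is optimal. Let $d$ be large and $d^2\le B\le cd\sqrt T/\log d$. If an algorithm has regret at most $B$ on $\Theta_0$, then at some $\theta$ in the unit ball its regret is at least $cd^2T/(B\log^2d)$. Here $c>0$ is universal.*

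**Discussion.** Suppose that one algorithm guarantees $KR_T^*(\Theta)+P$ on both members of a nested pair, where $K\ge1$.

In (a), the classes $\{e_1/2\}$ and $\{\theta\in\mathbb B:\theta\text{ is $2$-sparse}\}$ have minimax regrets $0$ and $O(\sqrt{dT})$. Hence $P\ge c\sqrt{dT}/K$ for large $d$ and $T\ge CK^2d$. So the term $\sqrt{dT}$ in Theorems 1 and 2 has the optimal order. Part (a) also rules out a uniform bound $\widetilde O(d^*\sqrt T)$ on the ball.

In (b), $\Theta_0$ and the unit ball have minimax regrets $0$ and $\widetilde O(d\sqrt T)$ [APS11]. Hence $P=\widetilde\Omega(d\sqrt T/K)$ for large $T$. So our theorems do not extend to all convex bodies.

## 7 Conclusion

On round action sets, a learner can estimate its own regret at an additive cost of $O(\sqrt{dT})$. This suffices to combine arbitrary algorithms and to adapt to arbitrary nested classes, and the order $\sqrt{dT}$ is optimal. We have not optimized the constants or the dependence on the weights, and we do not treat the finite-armed settings of [GSR20]. It would be interesting to find the cost of model selection on bodies between the ball and the pyramid, such as $\ell_p$ balls.

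# Appendix

## A Proofs of the Main Results

### A.1 Proof of Theorem 1

We use Lemma 1, which is proved in Section A.2.

Give each $\mathsf A_k$ its own i.i.d. noise sequence. This does not change the law of the run, and the trials of $\mathsf A_k$ now form an initial segment of a stand-alone run. Epoch $j$ cannot start before round $2^j$. So it suffices to bound the total regret of epochs $0,\dots,J$, where $J=\lfloor\log_2T\rfloor$.

Fix an epoch $j$, and let $\mathbb E_j$ denote expectation given the history at its start. Write $\Delta_j=\Delta(z_j)$, $\varepsilon=\sqrt{d/n}$ and $\chi=|\hat\mu-\langle z_j,\theta\rangle|$. Then $\mathbb E_j\chi\le n^{-1/2}$ and $-\chi\le v^*-\hat\mu\le\Delta_j+\chi$. A trial that lasts $N$ rounds has realized regret
$$\rho=N(v^*-\hat\mu)+\sum_{t\le N}(\hat\mu-y_t)+\sum_{t\le N}\eta_t.\tag{2}$$

**Cost of an epoch.** Consider the trial of $\mathsf A_k$. The last sum in (2) has mean zero by optional stopping. By the suspension rule, the middle sum is at most $n_k\hat\Delta_j+\chi+2+|\eta_N|$. Also $\mathbb E_j|\eta_N|\le(\mathbb E_j\sum_{t\le n_k}\eta_t^2)^{1/2}\le\sqrt{n_k}$. Lemma 1 therefore gives
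$$\mathbb E_j\rho\le Cn_k(\Delta_j+\varepsilon)+3\sqrt{n_k}.$$
Given the trial, playing its nominee in the playoff has expected regret $\rho$. Adding the audit and the plays of $z_j$, we get
$$\mathbb E_j[\text{regret of epoch }j]\le C\big(2^j\Delta_j+(\sqrt d+W)2^{j/2}\big).\tag{3}$$

**The playoff.** Let $\omega_0$ and $\omega_k$ be the errors of the sample means of $z_j$ and of the nominee $z_k'$ of $\mathsf A_k$. Put $Y=\max\{|\omega_0|,\max_k(\omega_k-p_k)_+\}$. If $n_k\ge1$ then $n_k\ge w_kn/2$, and
$$\mathbb E_j(\omega_k-p_k)_+\le\int_{p_k}^\infty e^{-n_ks^2/2}\,ds\le\frac{w_k^2}{4}\sqrt{\frac{\pi}{2n_k}}\le\frac{w_k}{\sqrt n}.$$
Hence $\mathbb E_jY\le2/\sqrt n$. Comparing scores gives
$$\Delta_{j+1}\le\Delta_j+2Y\le\hat\Delta_j+(\Delta_j-\hat\Delta_j)_++2Y.\tag{4}$$
It also gives $\Delta_{j+1}\le\Delta(z_k')+Y+p_k+|\omega_k|$ for every nominee.

**Charging to $\mathsf A_m$.** Let $\rho_j$ be the realized regret of the trial of $\mathsf A_m$, and put $\ell=\log(2/w_m)/w_m$. Assume $n_m\ge1$. There are two cases.

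- The trial yields a nominee. Given the trial, $\Delta(z_m')$ has mean $\rho_j/n_m$.
- The trial is suspended. Then (2) gives $\hat\Delta_j\le\rho_j/n_m+\chi+S/n_m$, where $S=\max_{N\le n_m}|\sum_{t\le N}\eta_t|$. Doob's inequality gives $\mathbb E_jS\le2\sqrt{n_m}$. We substitute this bound on $\hat\Delta_j$ into (4).

Combining the cases and using Lemma 1,
$$\mathbb E\Delta_{j+1}\le\frac{2\,\mathbb E\rho_j}{w_mn}+\frac18\mathbb E\Delta_j+C\sqrt{\frac{d+\ell}{n}}.$$
This also holds when $n_m=0$, with $\rho_j=0$, because then $\ell/n\ge\log2$ and $\Delta_{j+1}\le2$.

Put $D_j=2^j\mathbb E\Delta_j$. Then $D_0\le2$ and
$$D_{j+1}\le4\,\mathbb E\rho_j/w_m+D_j/4+C\sqrt{(d+\ell)2^j}.$$
In epochs $0,\dots,J-1$, algorithm $\mathsf A_m$ plays at most $\lfloor w_mT\rfloor$ rounds. Gaps are non-negative, so $\sum_{j<J}\mathbb E\rho_j\le R^m_{\lfloor w_mT\rfloor}(\theta)$. Summing the recursion gives
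$$\sum_{j\le J}D_j\le C\Big(R^m_{\lfloor w_mT\rfloor}(\theta)/w_m+\sqrt{(d+\ell)T}\Big).\tag{5}$$
Together with (3), this proves the theorem. ∎

### A.2 Proof of Lemma 1

Put $r=\|\theta\|$, $\mu=\langle z,\theta\rangle$, $\alpha=\langle u,\theta\rangle$ and $g=\|\theta-\alpha u\|$. Roundness gives
$$(r-\alpha)/\kappa\le\Delta\le\kappa(r-\alpha),\qquad r\le\kappa v^*\le\kappa(|\mu|+\Delta).$$

**A proxy for the gap.** Let $\phi=\mu_-+g^2/(g+|\mu|)$, with $0/0=0$. We claim that
$$\phi\le5\kappa^2\Delta,\qquad\Delta\le64\kappa^2\phi.\tag{6}$$
For the first inequality, $\mu_-\le\Delta$ because $v^*\ge0$. Also $g^2=(r+\alpha)(r-\alpha)\le2\kappa^2\Delta(|\mu|+\Delta)$. So $g\le2\kappa\Delta$ if $|\mu|\le\Delta$, and $g^2/|\mu|\le4\kappa^2\Delta$ otherwise.

For the second, assume $r>0$ and note that $\phi\ge\mu_-+g^2/(2r)$. If $\alpha\ge0$, then $\Delta\le\kappa g^2/r\le2\kappa\phi$. Suppose $\alpha<0$. The point $z$ maximizes $\langle\cdot,u\rangle$ on $\mathcal X$, so $\langle z,u\rangle\ge1/\kappa$ and $\mu\le g-|\alpha|/\kappa$. Hence $r\le|\alpha|+g\le2\kappa(g+\mu_-)$. One of $g$ and $\mu_-$ is then at least $r/(4\kappa)$, so $\phi\ge r/(32\kappa^2)\ge\Delta/(64\kappa^2)$.

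**The estimate.** Let $F(a)=a^2/(a+A)$ for $a\ge0$. This function is increasing, and
$$F(a+b)\le2F(a)+2b^2/A,\qquad F(\lambda a)\le\max(1,\lambda^2)F(a).$$
Put $\chi=|\hat\mu-\mu|$, so that $\mathbb E\chi\le\varepsilon$. The map $a\mapsto g^2/(g+a)$ is $1$-Lipschitz on $[0,\infty)$, so
$$|\hat\mu_-+F(g)-\phi|\le2\chi+\varepsilon.\tag{7}$$

We can write $\hat g=|Zg+\zeta|$, where $\zeta$ comes from the noise and satisfies
$$\mathbb E[\zeta^2\mid A]\le\frac{\kappa^2d}{2nh^2}=\frac{\kappa^2\varepsilon A}{2}.$$
The variable $Z$ is independent of $\hat\mu$ and has the law of $\sqrt{d-1}\,G_1/\|G\|$, where $G\sim N(0,I_{d-1})$. Thus $\mathbb EZ^2=1$ and
$$\mathbb P(|Z|<1/64)\le\mathbb P\big(\|G\|^2>16(d-1)\big)+\mathbb P(|G_1|<1/16)\le1/8.$$

We have $F(\hat g)\le2(1+Z^2)F(g)+2\zeta^2/A$. With (6) and (7), this gives $\mathbb E\hat\Delta\le C(\Delta+\varepsilon)$.

If $|Z|\ge1/64$, then $g\le64(\hat g+|\zeta|)$, so $F(g)\le2^{13}(F(\hat g)+\zeta^2/A)$. On this event, (6) and (7) give $\Delta\le\hat\Delta+C(\zeta^2/A+\chi+\varepsilon)$. Off this event, $(\Delta-\hat\Delta)_+\le\Delta$. This proves the bound on $\mathbb E(\Delta-\hat\Delta)_+$.

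**The cost.** Since $h\le1$ and $h^2|\hat\mu|\le\varepsilon$,
$$\Delta(z_+)+\Delta(z_-)=2\Delta+\tfrac2\kappa\big(1-\sqrt{1-h^2}\big)\alpha\le2\Delta+2h^2(|\mu|+\Delta)\le4\Delta+2\varepsilon+2\chi.$$
Multiply by $n$, add $n\Delta$ for the first step, and take expectations. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Extend each $\mathsf A_B$ arbitrarily beyond $T$ rounds. Consider a stage with $B=B_k\ge\sqrt{dT}$, and view it as a stopped run of Algorithm 1. Only its epochs $j\le J$ can start by time $T$.

**A stage with $B\ge\mathfrak c(\theta)$ ends by time $T$ with probability at most $3/8$.** For the analysis, let $\mathsf A'$ follow $\mathsf A_B$ until the next action would take its realized regret above $B$, and play optimally from then on. Its regret is at most $B$. For the run that uses $\mathsf A'$, Lemma 1 and (5) give
$$\mathbb E\sum_{j\le J}2^j\hat\Delta_j\le C_1B,$$
where $C_1$ depends only on $\kappa$. Set $C_0=8C_1$. By Markov's inequality, this run crosses the threshold by audit $J$ with probability at most $1/8$. Up to that audit it uses fewer than $T$ actions of $\mathsf A'$. So it agrees with the run that uses $\mathsf A_B$ with probability at least $3/4$.

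**Every stage has expected regret at most $CB$, for every $\theta$.** Let $I_j$ indicate that epoch $j$ is started, and put $X_j=2^j\mathbb E[I_j\Delta_j]$. The variable $I_j$ is determined before epoch $j$, and $I_{j+1}\le I_j$. So (4) and Lemma 1 give
$$X_{j+1}\le2\,\mathbb E[I_{j+1}2^j\hat\Delta_j]+X_j/4+C\sqrt{d2^j}.$$
The stopping rule ensures that $\sum_jI_{j+1}2^j\hat\Delta_j\le C_0B$ on every path. Hence $\sum_{j\le J}X_j\le CB$, and (3) proves the claim.

Let $k^*$ be the first $k$ with $B_k\ge\mathfrak c(\theta)$. The total regret is at most
$$C\sum_kB_k(3/8)^{(k-k^*)_+}\le CB_{k^*}\le C\big(2\mathfrak c(\theta)+\sqrt{dT}\big).$$
This proves Theorem 2.

For Corollary 1, let $U_B$ be the union of the $\Theta\in\mathcal F$ with $R^*_T(\Theta)\le B/8$. By Pinsker's inequality, the regret of any algorithm is a $3T^{3/2}$-Lipschitz function of $\theta$. If $U_B$ is non-empty, take a sufficiently fine finite net of it. Because $\mathcal F$ is a chain, the net lies in a single one of these classes. Hence some algorithm $\mathsf A_B$ has regret at most $B/4$ throughout $U_B$. By Markov's inequality, Theorem 2 applies with
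$$\mathfrak c(\theta)=1+8\inf\{R_T^*(\Theta):\theta\in\Theta\in\mathcal F\}.\qquad∎$$

### A.4 Proof of Theorem 3: Upper Bound

We may assume $T\ge d$ and $r>0$. Let $B\ge\Psi(\theta)+\sqrt{dT}$. By Theorem 2, it suffices to show that Algorithm 3 has realized regret at most $CB$ with probability at least $3/4$.

**Step 1.** Give this step its own noise sequence, and let $\beta$ be the mean reward of its random action. Let $\mathcal E$ be the event that the first $T$ partial sums of this noise have modulus at most $4\sqrt T$, and that $c\le\sqrt d\,|\beta|/r\le1/c$. For a small universal $c$, Kolmogorov's inequality and the Gaussian representation in Section A.2 give $\mathbb P(\mathcal E)\ge7/8$.

On $\mathcal E$ we have $\min(N,T)|\beta|\le13\sqrt T$, so the step costs at most $C\sqrt{dT}$. If $N>T$, nothing more is played. Otherwise we also have $N|\beta|\ge4\sqrt T$, so $r/C_2\le\hat r\le C_2r$ for a universal $C_2$. We condition on such an outcome.

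Let $q^*$ attain the minimum in $\Psi_{\rm search}$. Since $rdq^*\le B$ and $rd\le B$,
$$n_0\ge8q^*,\qquad rdn_0\le CB,\qquad n_1\asymp\sqrt T/r.$$

**Step 2.** Let $N_i$ be the number of plays of $e_i$ if the step runs to completion. Always $N_i\le3n_1$.

If $\theta_i^2\le1/n_1$, each test is passed with probability at most $1/4$, by Chebyshev's inequality. The batch sizes at most double, so $\mathbb EN_i\le\sum_{l\ge0}4^{-l}2^ln_0=2n_0$. Every other coordinate contributes at least $c\sqrt T$ to $\Psi_{\rm est}$. So the expected regret of this step is at most
$$2r\sum_i\mathbb EN_i\le4rdn_0+C\Psi_{\rm est}\le CB.$$

**Step 3.** Coordinate $i$ is dropped with probability at most $Ce^{-n_0\theta_i^2/8}$. This is trivial if $n_0\theta_i^2<36$. Otherwise the test of size $n$ drops it with probability at most $e^{-n\theta_i^2/8}$, and we sum over the tests.

Coordinate $i$ survives with probability at most $\mathbb EN_i/n_1$, and it then has mean squared error at most $1/n_1$. Therefore
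$$\frac Tr\,\mathbb E\|\hat\theta-\theta\|^2\le\frac{CT}r\sum_i\theta_i^2e^{-q^*\theta_i^2}+\frac T{rn_1^2}\sum_i\mathbb EN_i\le CB.$$
The final action has gap at most $2\|\hat\theta-\theta\|^2/r$. So the expected regret given $\mathcal E$ is at most $CB$. By Markov's inequality, the realized regret is at most $8CB$ with probability at least $(7/8)^2>3/4$. This proves the first claim of Theorem 3.

Replacing $q$ by $4q$ shows that $\Psi(\theta')\le4\Psi(\theta)$ for $\theta'\in\mathcal H(\theta)$. Hence $R_T^*(\mathcal H(\theta))\le C(\Psi(\theta)+\sqrt{dT})$. ∎

**Proof of Corollary 2.** We have $\Psi_{\rm est}\le d^*\sqrt T$. Since $\theta_i^2e^{-q\theta_i^2}\le1/q$, optimizing over $q$ gives $\Psi_{\rm search}\le2\sqrt{d^*dT}$. For the second bound take $q=2\gamma^{-2}\log d^*+\sqrt{T/d}/r$. Each non-zero coordinate then has $\theta_i^2e^{-q\theta_i^2}\le1/(qd^*)$, and $T/(rq)\le\sqrt{dT}$. ∎

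### A.5 Proof of Theorem 3: Lower Bound

Let an algorithm have regret at most $R$ on $\mathcal H(\theta)$. We show that $\Psi(\theta)\le C(R+\sqrt{dT})$. The preceding proof gives $\Psi\le3d\sqrt T$, so we may assume $d\ge8$ and $R\le d\sqrt T$. We may also assume $\theta_1\ge\dots\ge\theta_d\ge0$ and $r>0$. Under a parameter $\vartheta\ne0$, every $x\in\mathbb B$ satisfies
$$\Delta(x)\ge\frac{\|\vartheta\|}2\Big\|x-\frac{\vartheta}{\|\vartheta\|}\Big\|^2.\tag{8}$$

**The estimation term.** For each $k\le d/2$ with $\theta_{2k}>0$, choose a unit vector $u_k\perp\theta$ in the span of $e_{2k-1}$ and $e_{2k}$. Put $\delta_k=\frac14\min\{\theta_{2k},(r^2/T)^{1/4}\}$. For independent uniform signs $\sigma_k$, let
$$\vartheta=\tfrac34\theta+\sum_k\sigma_k\delta_ku_k.$$
These vectors lie in $\mathcal H(\theta)$ and have a common norm $r'\in[3r/4,r]$.

Fix $k$. Put $s_t=\langle x_t,u_k\rangle$, $\ a=T\delta_k^2/r'^2$ and $Q=\sum_t(s_t-\sigma_k\delta_k/r')^2$. We claim that $\mathbb EQ\ge a/3$.

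We may suppose $\mathbb EQ\le a$, which gives $\mathbb E\sum_ts_t^2\le4a$. The KL divergence caused by flipping $\sigma_k$, averaged over $\sigma$, is then
$$2\delta_k^2\,\mathbb E\sum_ts_t^2\le8T\delta_k^4/r'^2\le1/18.$$
By Pinsker's and Jensen's inequalities, $\sigma_k\sum_ts_t\le0$ with probability at least $\frac12(1-\frac16)\ge\frac13$. On that event $Q\ge a$, which proves the claim.

The $u_k$ are orthonormal, so (8) gives
$$R\ge\frac1{96}\sum_k\min\Big\{\sqrt T,\frac{T\theta_{2k}^2}r\Big\}\ge\frac{\Psi_{\rm est}-\sqrt T}{192}.\tag{9}$$

**The search term.** Put $q=32(R+\sqrt{dT})/(rd)$ and $f_i=(T/r)\theta_i^2e^{-q\theta_i^2}$. Split $\{2,\dots,d\}$ into residue classes modulo $4$, and let $I$ be the class with the largest sum of $f_i$. Let $I'\supset I$ be the set of indices in $\{2,\dots,d\}$ with the same parity as those in $I$. Then $|I'\setminus I|\ge d/8$. The predecessor of each index in $I'$ lies outside $I'$, so $\sum_{i\notin I'}\theta_i^2\ge r^2/2$.

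Take a uniform random injection $\pi:I\to I'$ and independent fair bits $b_i$, and set
$$\vartheta=\sum_{i\notin I'}\theta_ie_i+\sum_{i\in I}b_i\theta_ie_{\pi(i)}\in\mathcal H(\theta).$$
Fix $i\in I$ and let $V_i=\sum_tx_{t,\pi(i)}^2$. Let $\mathbb P^b$ be the joint law of $\pi$, the other bits and the run, given $b_i=b$.

Under $\mathbb P^0$, condition on the other bits and the other values of $\pi$. Then $\pi(i)$ is independent of the run, and it is uniform on at least $d/8$ positions where $\vartheta$ vanishes. So (8) gives $\mathbb E^0V_i\le(8/d)(4R/r)\le q$. It follows that
$$\mathbb P^0(V_i\le2q)\ge1/2,\qquad\mathrm{KL}(\mathbb P^0\|\mathbb P^1)\le q\theta_i^2/2.$$
The binary divergence satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. By data processing,
$$\mathbb P^1(V_i\le2q)\ge\tfrac14e^{-q\theta_i^2}.$$

Call $i$ *large* if $T\theta_i^2/r^2\ge8q$. If $i$ is large, $b_i=1$ and $V_i\le2q$, then
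$$\sum_t\Big(x_{t,\pi(i)}-\frac{\theta_i}{\|\vartheta\|}\Big)^2\ge\Big(\frac{\sqrt T\theta_i}r-\sqrt{2q}\Big)^2\ge\frac{T\theta_i^2}{4r^2}.$$
By (8), the $f_i$ of the large indices in $I$ sum to at most $128R$.

Every index that is not large has $T\theta_i^2/r<8rq\le512\sqrt T$, so the $f_i$ of these indices sum to at most $512\Psi_{\rm est}$. Finally, $f_1\le T/(rq)\le\sqrt{dT}$. Hence
$$\Psi_{\rm search}\le rdq+\sqrt{dT}+4(128R+512\Psi_{\rm est}).$$
Together with (9), this completes the proof. ∎

## B Proof of Theorem 4

**Part (a).** Under the parameter $e_1/2$, inequality (8) shows that for some $j\ge2$, the sum $V=\sum_tx_{t,j}^2$ has mean at most $8B/d$. So $V\le32B/d$ with probability at least $3/4$.

Let $\theta=e_1/2+\gamma e_j$ with $\gamma^2=d/(128B)$. The KL divergence from the run under $e_1/2$ to the run under $\theta$ is at most $1/32$. By Pinsker's inequality, $V\le32B/d$ has probability at least $5/8$ under $\theta$.

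The upper limit on $B$ gives $32B/d\le\gamma^2T/4$. On this event, (8) shows that the realized regret is at least $\frac14(\gamma\sqrt T-\sqrt V)^2\ge\gamma^2T/16$. Hence $R_T(\theta)\ge5\gamma^2T/128\ge dT/(4000B)$. ∎

**Part (b).** We use the following result [CL11, Lemma 1]. For every even $L$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $L$, and for which
$$\int|\tau|\,d\nu_1-\int|\tau|\,d\nu_0=2\delta.$$
Here $\delta$ is the error of the best uniform approximation to $|\tau|$ on $[-1,1]$ by polynomials of degree $L$. By Bernstein's theorem, $\delta\asymp1/L$.

Take $L=2\lceil\log d\rceil$, and let $b$ be the midpoint of the two integrals. Put
$$a=\frac{\delta d^2}{8B}\le\frac18,\qquad n=\frac{d^2}{a^2},\qquad\Gamma=\frac{a\delta}2.$$
Then $n\Gamma=4B$, and the upper limit on $B$ gives $n\le T/2$.

Under prior $l\in\{0,1\}$, draw $\tau_1,\dots,\tau_d$ independently from $\nu_l$ and set $\theta=a(b,\tau/\sqrt d)$. The action indexed by $(s,z)$ has mean reward
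$$a\Big[(1-s)b+\frac sd\sum_iz_i\tau_i\Big].$$
For large $d$, Chebyshev's inequality shows that $\frac1d\sum_i|\tau_i|$ is within $\delta/2$ of its mean with probability at least $15/16$. Call such a draw *typical*. For a typical draw from prior $0$, we have $\theta\in\Theta_0$ and each action has gap at least $s\Gamma$. For a typical draw from prior $1$, each action has gap at least $(1-s)\Gamma$.

Let $\mathcal E=\{\sum_{t\le T}s_t\le n\}$. We claim that its probabilities under the two priors differ by at most $1/16$.

Stop the run just before $\sum_ts_t$ would exceed $n$. The stopped run determines whether $\mathcal E$ holds. Change the law of the $\tau_i$ from $\nu_0$ to $\nu_1$ one coordinate at a time, and condition on all the other coordinates. The coefficients of $\tau_i$ in the observed rewards have squares summing to at most $na^2/d^2=1$. Append one fictitious observation of $\tau_i$ that makes this sum exactly $1$. This can only increase total variation distance.

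The likelihood ratio against $\tau_i=0$ now has the form $\Lambda(\tau)=e^{\tau S-\tau^2/2}$ for a statistic $S$. Under $\tau_i=0$,
$$\mathbb E[\Lambda(\tau)\Lambda(\tau')]=e^{\tau\tau'}\,\mathbb E\Lambda(\tau+\tau')=e^{\tau\tau'}.$$
By the Cauchy–Schwarz inequality, one change moves the law of the stopped run in total variation by at most
$$\frac12\Big(\sum_{k>L}\frac1{k!}\Big(\int\tau^k\,d(\nu_1-\nu_0)\Big)^2\Big)^{1/2}\le(L!)^{-1/2}\le\frac1{16d}$$
for large $d$. Summing over the $d$ changes proves the claim.

Under prior $0$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le1/16+B/(n\Gamma)=5/16$. Under prior $1$, therefore, $\mathcal E$ holds and the draw is typical with probability at least $9/16$. The realized regret is then at least $\Gamma(T-n)\ge\Gamma T/2$. Since $\Gamma=\delta^2d^2/(16B)$ and $\delta\asymp1/\log d$, the result follows. ∎
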